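# Can Any Policy Make a Potential Game Resilient to a Communication Failure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that loses sight of another agent needs a policy for acting without the missing information. Brown, Borowski and Marden showed that in potential games, every monotone payoff evaluator can drive welfare from $1$ down to $\epsilon$, even if the hidden agent changes the affected agent's payoff by at most $\epsilon$. We remove the restriction to evaluators. As in their model, welfare is the normalized potential, a single link fails, and the affected agent knows its utility function but does not see its realized payoffs. We construct a finite family of three-player games, each with a unique and optimal pure Nash equilibrium. If the other agents best respond, then every policy, with any memory and randomization, has long-run expected welfare at most $\epsilon$ in some game of the family. The answer changes if the other agents use log-linear learning. A memoryless policy then secures welfare $1-\epsilon$ in the low-noise limit, whatever the size of the game, and the best guarantee available to any policy in that limit is exactly $\max\{1-\epsilon,1/2\}$.

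## I. Introduction

Potential games are a standard way to distribute an optimization problem among autonomous agents [2]. Each agent receives a utility function aligned with a global objective and revises its action by a simple learning rule. Best replies lead to a Nash equilibrium, and log-linear learning concentrates on the global optimum [3], [4]. Both rules require each agent to see what the others are doing, so it is natural to ask what survives when a communication link fails.

Brown, Borowski and Marden [1] studied a very mild failure. Player 1 can no longer observe Player 2, whose action affects her payoff by at most $\epsilon$. She responds with an *evaluator*, which replaces the list of payoffs that an action might earn by a monotone summary such as the maximum or the mean. Their main theorem [1, Theorem 5] gives a potential game in which every such evaluator leads the best-reply process to welfare at most $\epsilon$, although the optimum is $1$.

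Evaluators are only one possible response. Player 1 could study her entire payoff table, experiment, and remember how the visible agents react. The role of memory is left open in [1]. Some loss is certainly unavoidable, as the following pair of games shows for $0<\epsilon<1/2$. Player 1 picks the row and Player 2 picks the column. Each cell lists their two payoffs, and the second is also the welfare.

$$
\begin{array}{c|c|c|}
 & A & B\\ \hline
A & \epsilon,\ 1 & 0,\ 0\\ \hline
B & 0,\ 1-\epsilon & \epsilon,\ \epsilon\\ \hline
\end{array}
\qquad\qquad
\begin{array}{c|c|c|}
 & A & B\\ \hline
A & \epsilon,\ \epsilon & 0,\ 1-\epsilon\\ \hline
B & 0,\ 0 & \epsilon,\ 1\\ \hline
\end{array}
$$

Player 1 has the same payoffs in both games and cannot tell them apart, but a wrong guess costs only $\epsilon$. This suggests three questions.

1. Can such small ambiguities accumulate against every policy, or only against evaluators?
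2. Does the answer depend on how the other agents learn?
3. What is the best guarantee that any policy can offer?

Our main result is that *when the other agents best respond, the ambiguities accumulate against every policy*. Theorem 4 in Section III gives a finite family of three-player potential games, each with a unique pure Nash equilibrium, of welfare $1$. Averaged over the family, expected welfare is at most $\epsilon$ at every time. Player 1 may know the family, randomize, and remember everything she observes. As in [1], she does not observe her realized payoffs. The theorem also covers other ordinal learning rules (Definition 2), and it contains Theorems 5 and 7 of [1]. Player 1 has only three actions, and Proposition 6 shows that neither two actions nor two players would suffice.

Section IV treats the case in which the other agents use log-linear learning. For bounded evaluators, the low-noise guarantee in [1, Theorem 13], derived from [5], is $1-8\epsilon(|\mathcal A|-1)$, where $|\mathcal A|$ is the number of action profiles. Theorem 8 gives a memoryless policy whose low-noise guarantee is $1-\epsilon$ in games of every size. Theorem 9 shows that the best low-noise guarantee over all policies is exactly $\max\{1-\epsilon,1/2\}$. Proposition 10 shows that on the family of Theorem 4, recovery takes time exponential in the inverse noise level.

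Work after [1] (see also [6]) has largely concerned submodular and resource allocation objectives. It includes equilibrium bounds with blind agents [7], [8], utility design for a given information network [9], and the choice of the noise level [10]. Links that fail at random are studied in [11]. We know of no earlier bound over all policies in the model of [1].

Our arguments use several earlier ideas. The long staircase of small welfare changes comes from [1]. Proving impossibility with games that a player cannot distinguish is standard for uncoupled dynamics [12], and was recently used to study deviant agents in [13]. Averaging over a family of instances is Yao's method [14]. State-dependent revision rates in log-linear learning appear in [4], [15].

## II. Model

### A. Potential games and weak coupling

A finite game $G$ has players $1,\dots,n$, action profiles $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_n$, and utilities $U_i:\mathcal A\to\mathbb R$. We write a profile as $a=(x,y,z)$, where $x=a_1$, $y=a_2$, and $z$ collects the remaining actions. The welfare function $W:\mathcal A\to[0,1]$ has maximum $1$. We call $G$ a *potential game* if $W-U_i$ is independent of $a_i$ for every $i$. Its set of pure Nash equilibria is $\mathrm{PNE}(G)$, and this set contains every maximizer of $W$.

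**Definition 1** ([1]). Player 2 is *$\epsilon$-inconsequential* to Player 1 if $|U_1(x,y,z)-U_1(x,y',z)|\le\epsilon$ for all $x,y,y',z$.

Let $\mathcal G_\epsilon$ be the class of potential games with this property. Let $\mathcal G^{\rm u}_\epsilon$ be the subclass with a unique pure Nash equilibrium.

### B. Learning rules

Play starts at a profile $a(0)$. At each time one player, drawn uniformly and independently, may revise her action.

Under *asynchronous best reply*, she picks uniformly among her best responses. We write $\mathrm{ABR}(G)$ for the set of recurrent states of this process. In a potential game $W$ never decreases along the process, so $\mathrm{ABR}(G)\subseteq\mathrm{PNE}(G)$.

Under *log-linear learning* with parameter $\beta>0$, she picks $a_i$ with probability proportional to $e^{\beta U_i(a_i,a_{-i})}$. The profiles that retain positive stationary probability as $\beta\to\infty$ form the stochastically stable set $\mathrm{SS}(G)$. The transition matrix converges to that of best reply, so $\mathrm{SS}(G)\subseteq\mathrm{ABR}(G)$ in every game. In a potential game the stationary distribution is proportional to $e^{\beta W}$ [3], [4], so $\mathrm{SS}(G)=\arg\max W$.

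The *ranking* of player $i$ is the collection of weak orders on $\mathcal A_i$ induced by $U_i(\cdot,a_{-i})$, one for each $a_{-i}$.

**Definition 2.** A learning rule for a player $i\ge2$ is *ordinal* if it has two properties.

1. The distribution of her next action depends only on her ranking and the history of play.
2. The rule is neutral to the names of Player 2's actions. That is, if these are permuted in the ranking and the history, the distribution is permuted in the same way when $i=2$, and is unchanged when $i\ge3$.

Best reply, uniform better reply, and best reply with uniform mistakes or inertia are all ordinal. Log-linear learning is not.

### C. Responding to a communication failure

Player 2 is hidden from Player 1. The other players see everything, and we call them *informed*.

**Definition 3.** Player 1's *observations* at time $t$ are the pairs $(x(t'),z(t'))$ for $t'\le t$, together with the identities of the players drawn so far. A *policy* $\phi$ maps the action sets, the function $U_1$, and her observations to a distribution for her next action.

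A policy may be designed with knowledge of $\epsilon$ and of the informed players' rules, including $\beta$. It is *memoryless* if the only observation it uses is the current pair $(x,z)$.

The responses studied in [1] are special policies. An *acceptable evaluator* $f$ is a real function of sorted lists such that $f(S)>f(S')$ whenever every entry of $S$ exceeds the corresponding entry of $S'$. The reduced game $G_f$ replaces $U_1$ by the proxy payoff $f\big((U_1(x,y,z))_{y\in\mathcal A_2}\big)$, and Player 1 runs her usual rule on this proxy.

### D. Assessing the quality of a policy

For evaluators and $\mathcal E\in\{\mathrm{ABR},\mathrm{SS}\}$, we use the optimistic measure of [1]:
$$
Q^-_{\mathcal E}(G,f)=\frac{\max_{a\in\mathcal E(G_f)}W(a)}{\min_{a\in\mathcal E(G)}W(a)}.
$$
A general policy need not define a Markov chain, so we assess it by its *long-run welfare*
$$
\overline W(G,\phi)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,W(a(t)).
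$$
When the informed players use best reply or log-linear learning, the best guarantees are respectively
$$
V_{\rm ABR}(\epsilon)=\sup_{\phi}\ \inf_{G\in\mathcal G^{\rm u}_\epsilon,\ a(0)}\overline W(G,\phi),
\qquad
V_{\rm LLL}(\epsilon)=\sup_{(\phi_\beta)}\ \inf_{G\in\mathcal G_\epsilon,\ a(0)}\ \liminf_{\beta\to\infty}\overline W(G,\phi_\beta).
$$
With the link intact, both values would be $1$. Any shortfall is therefore caused by the failure.

## III. Can Memory Prevent Pathologies Under Best Replies?

All proofs are in the Appendix.

### A. No policy is safe

**Theorem 4.** *For every $\epsilon\in(0,1]$ there is a family of $K=O(\epsilon^{-2})$ three-player games $G_\theta\in\mathcal G_\epsilon$, with welfare functions $W_\theta$, for which the following hold. The games share the function $U_1$ and their action sets, which have sizes $3$, $3K$ and $K$.*

1. *Each $G_\theta$ has a unique pure Nash equilibrium, and its welfare is $1$.*
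2. *If Players 2 and 3 use ordinal rules, then for every policy $\phi$, every initial profile and every time $t$,*
$$
\frac1K\sum_\theta\mathbb E_\theta\,W_\theta(a(t))\le\epsilon. \tag{1}
$$
*In particular, $\overline W(G_\theta,\phi)\le\epsilon$ for some $\theta$.*
3. *One member $G$ of the family satisfies $Q^-_{\rm ABR}(G,f)\le\epsilon$ and $Q^-_{\rm SS}(G,f)\le\epsilon$ for every acceptable evaluator $f$.*

In these games, Players 2 and 3 move around a long cycle, and welfare is high only near an unknown location $\theta$. Under best replies, Player 1 can steer them in either direction. Player 2's action includes a three-valued tag that makes steering toward $\theta$ slightly more profitable for her. With the link intact, she follows the tags to the optimum.

Once the tags are renamed, however, the informed players have the same rankings in every game. Their visible responses to her experiments therefore cannot guide her to $\theta$. The proof shows that (1) holds even if the tag is the only part of Player 2's action that is hidden.

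Part 3 recovers Theorems 5 and 7 of [1], with three actions for Player 1 in place of order $1/\epsilon$. The informed players have more actions than in [1]. In part 2 the bad game has to depend on the policy, since a policy built for one $\theta$ could simply steer there.

**Corollary 5.** *For every $\epsilon>0$, $V_{\rm ABR}(\epsilon)=0$.*

### B. Three players and three actions are needed

**Proposition 6.** *Let $G\in\mathcal G_\epsilon$, and let the informed players use asynchronous best reply.*

1. *If $n=2$, a constant action computed from $U_1$ gives $\overline W\ge1-\epsilon$.*
2. *If $|\mathcal A_1|=2$, then for every $\gamma>0$ a memoryless policy, depending only on $\gamma$, $U_1$ and the action sets, gives*
$$
\overline W\ge\min_{a\in\mathrm{PNE}(G)}W(a)-2\epsilon-\gamma .
$$

On $\mathcal G^{\rm u}_\epsilon$ the second bound is $1-2\epsilon-\gamma$. Hence for $\epsilon<1/3$, Theorem 4 uses the fewest possible players and the fewest possible actions for Player 1.

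## IV. Limiting the Harm with Log-Linear Learning

### A. Resilience by revising less often

Log-linear learning does not rescue evaluators, by [1, Theorem 7] or part 3 of Theorem 4. It does allow a different response. An evaluator makes a separate error at every visible profile $z$, and these errors add up as $z$ moves. The following policy prevents this by making all of Player 1's comparisons at the same $z$.

**Definition 7.** Fix any profile $z^\circ$ of players $3,\dots,n$, called the *anchor*. Let
$$
\tilde U(x)=\max_yU_1(x,y,z^\circ),\qquad q(x)=\frac{e^{\beta\tilde U(x)}}{\sum_{x'}e^{\beta\tilde U(x')}},\qquad\lambda=\tfrac12e^{-\beta\epsilon}.
$$
Under the *anchored policy*, if Player 1 is drawn while $z=z^\circ$, then with probability $\lambda$ she samples her action from $q$. In every other case she keeps her current action.

**Theorem 8.** *Let $\epsilon\ge0$ and $G\in\mathcal G_\epsilon$. Suppose the informed players use log-linear learning with parameter $\beta$ and Player 1 uses the anchored policy. Then play has a unique stationary distribution $\pi$, and*
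$$
\pi(a)\le3\,e^{-\beta(1-\epsilon-W(a))}\qquad\text{for all }a\in\mathcal A. \tag{2}
$$
*Consequently, every profile with welfare below $1-\epsilon$ has vanishing stationary probability as $\beta\to\infty$. Moreover, from every initial profile,*
$$
\overline W\ge1-\epsilon-\frac{\log(3|\mathcal A|)}{\beta}.
$$

The informed players do not change their rule, and need not know that the link has failed. The proof uses inconsequentiality only at $z^\circ$, so the two players may be strongly coupled everywhere else.

### B. Can any policy do better?

**Theorem 9.** *For every $\epsilon>0$, $V_{\rm LLL}(\epsilon)=\max\{1-\epsilon,\ 1/2\}$.*

Thus for $\epsilon\le1/2$ the anchored policy has the optimal worst-case guarantee, and memory cannot improve it. For larger $\epsilon$, a suitable constant action has the optimal guarantee.

### C. Resilience takes time

The anchored policy is slow when $\beta$ is large. Some delay is unavoidable, because log-linear learning behaves like best reply for a long time.

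**Proposition 10.** *In the family of Theorem 4, let Players 2 and 3 use log-linear learning with parameter $\beta$, and put $\eta=\epsilon/(300K)$. For every policy, initial profile and time $t$,*
$$
\frac1K\sum_\theta\mathbb E_\theta\,W_\theta(a(t))\le\epsilon+3Kt\,e^{-\beta\eta}.
$$

Raising the average to $2\epsilon$ therefore takes at least $\epsilon e^{\beta\eta}/(3K)$ steps.

## V. Conclusions

The worst-case cost of losing one weak link in a potential game depends on how the informed agents learn. If they best respond, no policy has a positive welfare guarantee. If they use log-linear learning with low noise, the cost is exactly $\min\{\epsilon,1/2\}$, and a memoryless policy achieves it.

Two questions remain open here. We have treated a single failed link, and we do not know the optimal guarantee when several agents lose information at once. We also do not know how small the informed players' action sets can be in Theorem 4.

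## APPENDIX: Proofs

### Proof of Theorem 4

**The games.** Put $c=\epsilon/100$, let $K$ be the least multiple of $6$ with $K\ge c^{-2}$, and put $\eta=c/(3K)$. The index $\theta$ ranges over $\mathbb Z_K$, and
$$
\mathcal A_1=\mathbb Z_3,\qquad\mathcal A_2=\mathbb Z_K\times\mathbb Z_3,\qquad\mathcal A_3=\mathbb Z_K .
$$
Write $y=(s,v)$, where $s$ is a location and $v$ is the tag. The symbol $\equiv$ denotes congruence modulo $3$, which is well defined on $\mathbb Z_K$. A profile is *near* if $z=s+r$ for some $r\in\{-1,0,1\}$, and *far* otherwise.

Let $b(0)=0$, and let $b(z)=z+1\bmod3$ for $z\ne0$. Define
$$
U_1(x,(s,v),z)=\begin{cases}
0&\text{near, }x\equiv s,\\
\eta&\text{near, }x\not\equiv s,\ r=0,\ x\equiv s+v,\\
-2c&\text{near, }x\not\equiv s,\ r=0,\ x\not\equiv s+v,\\
-4c&\text{near, }x\not\equiv s,\ r=1,\\
-7c&\text{near, }x\not\equiv s,\ r=-1,\\
c&\text{far, }x=b(z),\\
-8c&\text{far, }x\ne b(z).
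\end{cases}
$$
This function does not involve $\theta$. Its values lie in $[-8c,c]$, so Player 2 is $\epsilon$-inconsequential to Player 1. At near profiles its values lie in $[-7c,\eta]$.

Let $d_\theta(s)\in\{0,\dots,K/2\}$ be the cyclic distance from $s$ to $\theta$. Put $\tau_\theta(\theta)=0$. For $s\ne\theta$, let $\tau_\theta(s)\in\{-1,1\}$ be the step from $s$ that reduces $d_\theta$, taking $+1$ at the antipode. Define the height
$$
g_\theta(s)=\max\Big\{1-c\,d_\theta(s),\ \ 90c+c\Big(\tfrac12-\tfrac{d_\theta(s)}K\Big)\Big\}.
$$
Then $g_\theta(\theta)=1$ and $g_\theta\ge90c$. The two expressions in the maximum decrease in $d_\theta$ with slopes $c$ and $c/K=3\eta$. Hence
$$
|g_\theta(s+1)-g_\theta(s)|\le c\ \text{ for all }s,\qquad g_\theta(s+\tau_\theta(s))-g_\theta(s)\ge3\eta\ \text{ for }s\ne\theta. \tag{3}
$$

For $y=(s,v)$, let $k\in\{0,1,2\}$ be the residue of $v-\tau_\theta(s)$ modulo $3$. Thus $k=0$ means that the tag points toward $\theta$. Define
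$$
h_\theta(y,z)=\begin{cases}
g_\theta(s)-\eta|r|&\text{near, }k=0,\\
g_\theta(s)-10c\,(3k+r)&\text{near, }k\ne0,\\
8c&\text{far,}
\end{cases}
$$
and set $W_\theta=U_1+h_\theta$ and $U_2=U_3=W_\theta$. Since $h_\theta$ does not depend on $x$, the function $W_\theta$ is a potential.

Far profiles have welfare $0$ or $9c$, according to $(x,z)$ alone. Near profiles have welfare at least $90c-70c-7c=13c$. So $W_\theta\ge0$, and every near profile is better than every far one. We check that $\max W_\theta=1$ under part 1.

At near profiles, (3) gives $W_\theta\le\eta+g_\theta(s)\le\eta+c+g_\theta(z)$. Therefore, at every profile,
$$
W_\theta(x,y,z)\le92c+\big(1-c\,d_\theta(z)\big)_+ . \tag{4}
$$

**Lemma 11.** *In $G_\theta$, rename each action $(s,v)$ of Player 2 as $(s,k)$. After this renaming, the rankings of Players 2 and 3 do not depend on $\theta$. Moreover:*

*(a) Player 2's best response to $(x,z)$ has $k=0$, and its location $s$ is the element of $\{z-1,z,z+1\}$ with $s\equiv x$.*

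*(b) If $k=0$, Player 3's best response is $z=s$.*

*(c) Each of these players always has a unique best response, which beats every other action by at least $\eta$.*

*Proof.* For both players, far profiles lie at least $4c$ below near ones, and their values do not depend on $\theta$ or on the tag. It remains to order the near profiles.

*Player 3.* Fix $(x,s,k)$ and compare $W_\theta-g_\theta(s)$ over $r\in\{0,1,-1\}$.

- If $k=0$ and $x\equiv s$, the three values are $0$, $-\eta$ and $-\eta$.
- If $k=0$ and $x\not\equiv s$, the value at $r=0$ is at least $-2c$. The other two are $-4c-\eta$ and $-7c-\eta$.
- If $k\ne0$, the value is $U_1-10c(3k+r)$ with $U_1\in[-7c,\eta]$. It falls by at least $3c-\eta$ each time $r$ increases by one.

In each case the order is independent of $\theta$.

*Player 2.* Fix $(x,z)$. The nine near actions are indexed by $(r,k)$, with $s=z-r$. Compare $D=W_\theta-g_\theta(z)$. By (3),
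$$
g_\theta(s)-g_\theta(z)+U_1\in[-8c,\ c+\eta],
$$
and this interval has length less than $10c$. The six actions with $k\ne0$ have the distinct values $3k+r=2,\dots,7$, so their order is determined by $3k+r$. They satisfy $D\le-19c+\eta$, while the three actions with $k=0$ satisfy $D\ge-8c-\eta$. It remains to order those three.

Suppose $x\equiv z$. Then:

- $s=z$ gives $D=0$;
- $s=z-1$ gives $D\in[-5c-\eta,\,-3c-\eta]$;
- $s=z+1$ gives $D\in[-8c-\eta,\,-6c-\eta]$.

The order from best to worst is $z,\ z-1,\ z+1$.

Suppose instead that $x\equiv z+\sigma$ with $\sigma\in\{-1,1\}$. Then:

- $s=z+\sigma$ gives $D=g_\theta(z+\sigma)-g_\theta(z)-\eta$;
- $s=z$ gives $D=\eta$ if $\tau_\theta(z)=\sigma$, and $D=-2c$ otherwise;
- $s=z-\sigma$ gives $D\le-3c-\eta$.

By (3), the first value is at least $2\eta$ when $\tau_\theta(z)=\sigma$, and it is always at least $-c-\eta$. The order is therefore $z+\sigma,\ z,\ z-\sigma$, whichever way $\theta$ lies.

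Statements (a)–(c) follow from these comparisons. $\square$

**Part 1.** By (a) and (b), a pure Nash equilibrium must have $x\equiv s=z$ and $v\equiv\tau_\theta(s)$. Conversely, Players 2 and 3 are best responding at every such profile, and Player 1 earns $0$ there.

If $s\ne\theta$, she can earn $\eta$ by switching to $s+v\bmod 3$. If $s=\theta$, then $v=0$ and both of her deviations earn $-2c$. So the only equilibrium has $s=\theta$, and its welfare is $g_\theta(\theta)=1$. Every maximizer of a potential is an equilibrium, so $\max W_\theta=1$ and $G_\theta\in\mathcal G^{\rm u}_\epsilon$.

**Part 2.** Fix the rules, the policy and $a(0)$. Let $\hat a(t)$ be the play in $G_\theta$ after the renaming of Lemma 11. We claim that the law of $\hat a(t+1)$, given the renamed history and the players drawn, does not depend on $\theta$.

If Player 2 or 3 is drawn, Definition 2 says that this law is obtained by applying her rule to the renamed ranking and the renamed history. The renamed ranking does not depend on $\theta$, by Lemma 11.

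If Player 1 is drawn, her choice depends on the common function $U_1$ and on her observations. The renaming does not alter these observations. This would remain true if she also observed $s$.

It follows that the law of the renamed process depends on $\theta$ only through $\hat a(0)$. This takes at most three values as $\theta$ varies. So for each $t$ there are distributions $\nu_0,\nu_1,\nu_2$ on $\mathbb Z_K$ such that, in every $G_\theta$, the law of $z(t)$ is one of them.

For every $z$,
$$
\sum_\theta\big(1-c\,d_\theta(z)\big)_+\le1+2\int_0^{1/c}(1-cu)\,du=1+\frac1c .
$$
Using (4) and $K\ge c^{-2}$, we obtain
$$
\frac1K\sum_\theta\mathbb E_\theta W_\theta(a(t))
\le92c+\frac1K\sum_{j=0}^2\sum_z\nu_j(z)\sum_\theta\big(1-c\,d_\theta(z)\big)_+
\le92c+3c^2+3c<\epsilon .
$$
This proves (1). Now average over $t<T$. A finite sum of lower limits is at most the lower limit of the sum, so $\frac1K\sum_\theta\overline W(G_\theta,\phi)\le\epsilon$. Some $\theta$ therefore has $\overline W(G_\theta,\phi)\le\epsilon$.

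**Part 3.** Take $\theta=K/2$ and $G=G_\theta$. For fixed $(x,z)$, the list $(U_1(x,y,z))_y$ has nine near entries, all in $[-7c,\eta]$, and $3K-9\ge9$ far entries.

Compare the increasingly sorted lists for $b(z)$ and for any $x\ne b(z)$. In the first nine positions, the former has entries at least $-7c$ and the latter has entries $-8c$. In all later positions, the former has entries $c$ and the latter has entries at most $\eta$. So for every acceptable $f$, Player 1's unique best response in $G_f$ is $b(z)$.

Let Players 1, 2 and 3 best respond in $G_f$, in this order. By Lemma 11, if $z\ne0$ this round moves $z$ to $z+1$. If $z=0$, it ends at $a^\dagger=(0,(0,\tau_\theta(0)),0)$, which is absorbing. Thus $a^\dagger$ is reachable from every profile, and $\mathrm{ABR}(G_f)=\mathrm{SS}(G_f)=\{a^\dagger\}$.

Its welfare is $g_\theta(0)=90c<\epsilon$. By part 1, $\mathrm{ABR}(G)$ and $\mathrm{SS}(G)$ both consist of the equilibrium of welfare $1$. $\blacksquare$

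### Proof of Corollary 5

For $0<\delta\le\min\{\epsilon,1\}$, we have $\mathcal G^{\rm u}_\delta\subseteq\mathcal G^{\rm u}_\epsilon$. Best reply is ordinal, so Theorem 4 with parameter $\delta$ gives $V_{\rm ABR}(\epsilon)\le\delta$. Let $\delta\to0$. $\blacksquare$

### Proof of Proposition 6

**Part 1.** Let $x^\circ$ maximize $\max_yU_1(x,y)$, and let $(x^*,y^*)$ maximize $W$. Then
$$
U_1(x^\circ,y^*)\ge\max_yU_1(x^\circ,y)-\epsilon\ge U_1(x^*,y^*)-\epsilon,
$$
so $W(x^\circ,y^*)\ge1-\epsilon$. Once Player 1 has moved to $x^\circ$ and Player 2 has responded, welfare stays at least $1-\epsilon$.

**Part 2.** Write $\bar x$ for the action other than $x$. Call a switch *plausible* at $(x,z)$ if $U_1(\bar x,y',z)>U_1(x,y',z)$ for some $y'$. By inconsequentiality, a plausible switch lowers $W$ by at most $2\epsilon$.

Put $\mu=\min\{1,\gamma/(2|\mathcal A|^2)\}$. When drawn, Player 1 switches with probability $\mu$ if the switch is plausible, and otherwise keeps her action. Play is then a finite Markov chain, so $\overline W=\mathbb E_\pi W$ for some stationary distribution $\pi$.

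Let $w=\min_{\mathrm{PNE}(G)}W$ and $L=\{a:W(a)<w-2\epsilon\}$. Let $N$ be the set of profiles at which all informed players are best responding. Let $\rho(a)\in\{0,\dots,|\mathcal A|-1\}$ be the number of distinct values of $W$ below $W(a)$.

Informed players never lower $\rho$. From a profile outside $N$, they raise it by at least one with probability at least $1/n$. Player 1 moves with probability at most $\mu/n$, and lowers $\rho$ by at most $|\mathcal A|$. The expected change of $\rho$ under $\pi$ is zero, so
$$
\pi(N^c)\le\mu|\mathcal A|.
$$

Next let $\Phi=\min\{\rho,\rho^*\}$, where $\rho^*=\min_{a\notin L}\rho(a)$. Informed players never lower $\Phi$. Consider a switch by Player 1 from a profile $a\in N$.

- If $W(a)\ge w$, the switch ends outside $L$, so $\Phi$ is unchanged.
- If $W(a)<w$, then $a$ is not an equilibrium. The switch is therefore a strict improvement, and in particular it is plausible. It does not lower $\Phi$, and it raises $\Phi$ by at least one when $a\in L$.

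The expected change of $\Phi$ is also zero, so $\frac\mu n\pi(N\cap L)\le\frac\mu n|\mathcal A|\,\pi(N^c)$. Hence $\pi(L)\le2\mu|\mathcal A|^2\le\gamma$. Since $0\le W\le1$, we conclude that $\mathbb E_\pi W\ge w-2\epsilon-\gamma$. $\blacksquare$

### Proof of Theorem 8

The informed players can reach any $(y,z)$, and Player 1 can reach any $x$ when $z=z^\circ$. The chain is therefore irreducible, and it has a unique stationary distribution $\pi>0$. Put $F(a)=\pi(a)e^{-\beta W(a)}$. We use a maximum principle to show that
$$
F_{\max}\le3e^{\beta\epsilon}F_{\min}. \tag{5}
$$
The only property of the coupling that we need is
$$
\tilde U(x)-\epsilon\le U_1(x,y,z^\circ)\le\tilde U(x)\qquad\text{for all }x,y. \tag{6}
$$

**Step 1: the balance equation.** For every player $i$, define
$$
p_i(a_i\mid a_{-i})=\frac{e^{\beta W(a)}}{\sum_{a_i'}e^{\beta W(a_i',a_{-i})}},\qquad
(E_iF)(a)=\sum_{a_i'}p_i(a_i'\mid a_{-i})\,F(a_i',a_{-i}).
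$$
Since $G$ is a potential game, $p_i$ is the log-linear choice rule for $U_i$. Substituting the definitions gives
$$
e^{-\beta W(a)}\,p_i(a_i\mid a_{-i})\sum_{a_i'}\pi(a_i',a_{-i})=(E_iF)(a).
$$
Multiplying the stationarity equation at $a=(x,y,z)$ by $ne^{-\beta W(a)}$ therefore yields
$$
\sum_{i\ge2}\big(E_iF-F\big)(a)+\lambda\,\mathbf 1\{z=z^\circ\}\left(\frac{q(x)}{p_1(x\mid y,z^\circ)}(E_1F)(a)-F(a)\right)=0. \tag{7}
$$
By (6), $q(x)\le e^{\beta\epsilon}p_1(x\mid y,z^\circ)$. So the total coefficient of $E_1F$ in (7) is at most $\lambda e^{\beta\epsilon}=1/2$.

**Step 2: the average over Player 2 at the anchor.** Let $M(x)=\sum_y\pi(x,y,z^\circ)$ and $M=\sum_xM(x)$. The stationary flows out of and into the set $\{a_1=x\}$ are equal, so
$$
M(x)\,(1-q(x))=(M-M(x))\,q(x).
$$
Thus $M(x)=Mq(x)$. Write $W(x,y,z^\circ)=U_1(x,y,z^\circ)+h(y)$. Then
$$
(E_2F)(x,y,z^\circ)=\frac{Mq(x)}{\sum_{y'}e^{\beta U_1(x,y',z^\circ)+\beta h(y')}} .
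$$
Applying (6) to the denominator gives
$$
\kappa\le(E_2F)(x,y,z^\circ)\le\kappa e^{\beta\epsilon},\qquad\text{where }\ \kappa=\frac{M}{\sum_{x'}e^{\beta\tilde U(x')}\sum_{y'}e^{\beta h(y')}}. \tag{8}
$$

**Step 3: the extremes of $F$ occur at the anchor.** Suppose $F$ attains its maximum at a profile $a$ with $z\ne z^\circ$. Then (7) is a sum of nonpositive terms, so each term vanishes. Every $p_i$ has full support, so $F$ remains maximal when any one informed player changes action. Changing the coordinates of $z$ one at a time, we reach a maximizer with $z=z^\circ$. The same argument applies to the minimum.

**Step 4: comparison.** At a maximizer with $z=z^\circ$, the terms of (7) with $i\ge3$ are nonpositive. By (8),
$$
0\le\kappa e^{\beta\epsilon}-F_{\max}+\tfrac12F_{\max},
$$
so $F_{\max}\le2\kappa e^{\beta\epsilon}$. At a minimizer with $z=z^\circ$, those terms are nonnegative, as is $E_1F$. Hence
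$$
0\ge\kappa-F_{\min}-\lambda F_{\min},
$$
so $F_{\min}\ge2\kappa/3$. This proves (5).

Let $a^*$ maximize $W$. Then $F_{\min}\le F(a^*)\le e^{-\beta}$, and (5) gives (2). Finally, Jensen's inequality and (2) give
$$
\beta\,\mathbb E_\pi[1-\epsilon-W]\le\log\sum_a\pi(a)\,e^{\beta(1-\epsilon-W(a))}\le\log(3|\mathcal A|).
$$
By irreducibility, $\overline W=\mathbb E_\pi W$ from every initial profile. $\blacksquare$

### Proof of Theorem 9

**Lower bound.** Theorem 8 gives $V_{\rm LLL}(\epsilon)\ge1-\epsilon$.

For the bound $1/2$, Player 1 chooses $x^\circ$, $x'$ and $a_{-1}$ to maximize $\Delta=U_1(x^\circ,a_{-1})-U_1(x',a_{-1})$, and she always plays $x^\circ$. Since $W\ge0$, we have $W(x^\circ,a_{-1})\ge\Delta$. If $a^*$ maximizes $W$, then $W(x^\circ,a^*_{-1})\ge1-\Delta$ by the maximality of $\Delta$. Hence $\max W(x^\circ,\cdot)\ge1/2$.

With $x^\circ$ fixed, the informed players have stationary distribution proportional to $e^{\beta W(x^\circ,\cdot)}$. So $\overline W$ tends to this maximum as $\beta\to\infty$.

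**Upper bound.** We enlarge the example from the Introduction. Put $\delta=\min\{\epsilon,1/2\}$, and let $x$, $y$ and $\theta$ range over $\{1,\dots,m\}$. Define two-player games by
$$
U_1(x,y)=\delta\,\mathbf 1\{x=y\},\qquad U_2=W_\theta=U_1+(1-\delta)\,\mathbf 1\{y=\theta\}.
$$
These games lie in $\mathcal G_\epsilon$. If $x\ne\theta$, then $W_\theta\le\max\{\delta,1-\delta\}=1-\delta$. Thus $W_\theta\le1-\delta+\delta\,\mathbf 1\{x=\theta\}$ everywhere.

Fix $a(0)$ and the policies $(\phi_\beta)$. Player 1 observes only her own actions and the players drawn, so the law of $x(t)$ does not depend on $\theta$. For all $t$ and $\beta$,
$$
\frac1m\sum_\theta\mathbb E_\theta W_\theta(a(t))\le1-\delta+\frac\delta m .
$$
Average over time, and take lower limits first in $T$ and then in $\beta$, as in the proof of Theorem 4. Some $\theta$ then satisfies $\liminf_\beta\overline W\le1-\delta+\delta/m$. Letting $m\to\infty$ gives $V_{\rm LLL}(\epsilon)\le1-\delta=\max\{1-\epsilon,1/2\}$. $\blacksquare$

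### Proof of Proposition 10

By Lemma 11(c), an informed player using log-linear learning misses her unique best response with probability at most $3Ke^{-\beta\eta}$. Couple the process with the one in which the informed players best respond and Player 1 uses the same policy. The two processes agree through time $t$, except with probability at most $3Kt\,e^{-\beta\eta}$. Since $0\le W_\theta\le1$, the claim follows from (1). $\blacksquare$
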